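# Online Tiering with Hard Capacities: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pages in a search index are complements: a query is fast only if all of its results sit in the fast tier. We study how to maintain a tier of hard capacity $C$ online, against the best sequence of tierings in hindsight. The penalty for missing pages may be any maximum of additive scores, a class that contains hit-and-miss, monotone submodular and robust penalties. For single-page queries it is classical that randomization lowers the competitive ratio from $C$ to $\log C$. We prove that with complements the optimal randomized ratio is $C^{1/3}$, up to logarithmic factors. With polynomially many oracle calls per request it is $C^{1/2}$ in the same sense, and for deterministic algorithms it is $\Theta(C)$. All three bounds remain tight for every amount of spare capacity. For plain hit-and-miss queries with $r$ results and capacity $(1+\delta)C$, we determine the ratio for large $C$ up to a constant factor.

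## 1 Introduction

Search engines keep a small part of their index in a fast tier. The value of storing a page there depends on which other pages are present, since one missing result can delay a whole query. Leung, Quadrianto, Smola and Tsioutsiouliklis [1] showed that if the capacity is replaced by a price per page, the best assignment for a query log can be found by a parametric flow. They also proposed richer score functions and a robust objective.

Two things separate this from a cache policy. First, prices reach only certain capacities. At a prescribed capacity the problem is Minimum $k$-Union [2]. Second, the solution is static, as it is in later work on tiering [3], whereas traffic changes and moving pages has a cost. We address both points at once. The capacity is hard, the traffic is arbitrary, and the benchmark may change its tiering at any time.

For single-page queries this is paging. Its competitive ratio is $C$ for deterministic algorithms [4] and $\Theta(\log C)$ for randomized ones [5], and the same orders hold when a request may be declined for a penalty [6]. Less is known when pages interact:

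- If bundles of $r$ pages must be loaded and only missed requests are counted, the ratio is roughly $r\log(C/r)$ [7].
- If the cache must be closed under a dependency order and requests may be bypassed, $O(\sqrt{C\log C})$ is achievable [8].
- Other work places the nonlinearity in the total fault counts [9] or in the capacity [10], or maximizes a submodular objective with small recourse [11].

None of these models covers general penalties per request. For those we know of no earlier ratio sublinear in $C$. The general bound for metrical task systems [12] gives $O(C^2\log^2 n)$ for $n$ pages.

We show that the answer is $C^{1/3}$. The exponent comes from balancing three costs. A deterministic filter gets within $m$ pages of the capacity at ratio $C/m$. The last $m$ evictions are made in blocks of $b$ pages. Subadditivity loses a factor $m/b$, and learning a good block loses a factor $b$. A lower bound shows that this balance cannot be improved.

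## 2 The Online Tiering Problem

### 2.1 Objective

Let $D$ be a set of $n$ pages. The benchmark has a fast tier of capacity $C\ge3$. The online algorithm has capacity $C+s$, where $0\le s\le C$, and the main case is $s=0$. Both start with the same $C$ pages. At step $t$ a penalty $f_t:2^D\to\mathbb R_+$ arrives. The algorithm then chooses its tier $S_t$ and pays

$$|S_t\setminus S_{t-1}|+f_t(D\setminus S_t). \tag{1}$$

OPT denotes the least total cost in hindsight. An algorithm is $R$-competitive if, on every fixed request sequence, its expected cost is at most $R\cdot\mathrm{OPT}$ plus a constant independent of the sequence. The capacity must hold for every outcome of its random choices.

Write $a(E)=\sum_{d\in E}a_d$. We admit every penalty $f$ such that for each $E\subseteq D$ there is an $a\in[0,1]^D$ with

$$a(E)=f(E)\quad\text{and}\quad a(X)\le f(X)\ \text{ for all }X\subseteq D. \tag{2}$$

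These are the maxima of additive scores, also called XOS functions. They are monotone and subadditive. An *oracle call* on $E$ returns such an $a$. We call an algorithm *efficient* if it makes $n^{O(1)}$ oracle calls per request.

Since $f(\{d\})\le1$, subadditivity gives

$$f_t(D\setminus S_{t-1})\le|S_t\setminus S_{t-1}|+f_t(D\setminus S_t). \tag{3}$$

Hence serving a request before moving any page changes the costs by at most a factor of two.

### 2.2 Penalties

The hit-and-miss penalty of a query with result set $D_q$ is $v_q\mathbf 1[D_q\cap E\ne\emptyset]$ with $0\le v_q\le1$. It satisfies (2). After scaling, so does every monotone submodular function with $f(\emptyset)=0$, and every monotone norm of the values of the missing results.

The robust objective of [1] takes the worst case of $\sum_q v_q\mathbf 1[D_q\cap E\neq\emptyset]$ over an $\ell_p$ ball of weights. If arbitrary compact sets of nonnegative weights are allowed, these objectives are exactly the class (2), up to scaling.

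### 2.3 Competitive Ratios

Let $\rho=(C+1)/(s+1)$.

**Theorem 1** *For penalties satisfying (2), the best competitive ratio, in the worst case over $n$, obeys the following bounds.*

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| deterministic | $\Omega(\rho)$ | $O(\rho)$ |
| efficient randomized | $\Omega(\min\{\rho,\sqrt{C/\log C}\})$ | $O(\min\{\rho,\sqrt C\})$ |
| randomized | $\Omega(\min\{\rho,(C/\log\log C)^{1/3}\})$ | $O(\min\{\rho,C^{1/3}\log C\})$ |

The last row is the main result. The gap between the last two rows needs no complexity assumption. The table also shows that randomization stops helping at about $C^{2/3}$ spare pages. In ordinary paging, by contrast, it reduces $\rho$ to about $\log\rho$ [13].

A polynomial loss is already unavoidable for submodular penalties, whose priced version can be minimized exactly.

**Theorem 2** *For $s=0$ and monotone submodular penalties, every randomized algorithm has ratio $\Omega(C^{1/4})$.*

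Short queries are much easier.

**Theorem 3** *If each penalty depends on at most $r$ pages, an efficient algorithm has ratio $O(\min\{\rho,\,r+\log\rho\})$. For $s=\lfloor\delta C\rfloor$ with $0<\delta\le1$, and all $C\ge C_0(r,\delta)$, this is optimal among all randomized algorithms up to an absolute constant, even for hit-and-miss queries.*

All lemmas below are proved in Appendix A.

## 3 Algorithms

### 3.1 Data Reduction

We first reduce the index to $N=C+m$ candidate pages, where $m\ge0$ is a parameter. If $n<N$ we add dummy pages. The candidates $A_t$ occupy $N$ slots, and $A_0$ contains the initial tier. The rule combines rent-or-buy counters with first-in-first-out eviction, as in [4, 6].

**Algorithm 1 (filter).** All counters start at zero. On request $f_t$:

1. Call the oracle on $D\setminus A_{t-1}$ to obtain $a^t$. Add $a^t_d$ to the counter of each $d\notin A_{t-1}$.
2. *Admit* each page whose counter is at least 1: reset its counter and let it overwrite the next slot in cyclic order.

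It remains to leave $m-s$ of the slots uncached. We call these slots *holes*. For a set $E$ of slots, let $g_t(E)$ be the value of $f_t$ on the pages in $E$ after step $t$. A *hole algorithm* chooses sets $E_t$ of a fixed size and pays $g_t(E_t)+|E_t\setminus E_{t-1}|$. The filter is deterministic, so $g_t$ does not depend on the choices of the hole algorithm.

We compare hole algorithms with sequences $H_t$ of $m$-sets of slots, and write

$$P=\sum_t g_t(H_t),\qquad M=\sum_t|H_t\setminus H_{t-1}|.$$

**Lemma 4** *(i) The cost (1) of the sequence $A_t$ is $O(1+C/(m+1))\,\mathrm{OPT}+O(N)$.*

*(ii) Some sequence $H_t$ has $P\le\mathrm{OPT}$ and $M\le2\,\mathrm{OPT}$.*

*(iii) Caching $A_t$ except for the holes costs at most the cost in (i), plus that of the hole algorithm, plus $N$.*

Part (ii) is the important one. The filter may move $C/m$ times as often as the benchmark, but the benchmark's holes need not. The ratios of the two stages therefore add rather than multiply.

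### 3.2 Tracking Blocks

Let $s=0$ and $1\le b\le m$. A *block* is a set of $b$ slots. We learn a distribution over blocks by multiplicative weights, using the kind of weight floor familiar from tracking the best expert [14, 15]. Two changes are needed. The floor must be local, so that changing one slot of a block costs $O(\log N)$ rather than $b\log N$. The distribution must also stay diverse, so that few samples cover $m$ distinct slots.

Put $\alpha=1/(256N^3)$. For positive weights $u$ on blocks, let $U=\sum_Qu(Q)$ and define the closure

$$\operatorname{cl}(u)(Q)=\max_{Q'}\alpha^{|Q\setminus Q'|}u(Q').$$

For each set $X$ of fewer than $m$ slots, define

$$\mu_X=\frac{b(m-|X|)}m,\qquad \pi_X=\frac{\mu_X}{4(1+\mu_X)},\qquad \mathcal B_X=\{Q:|Q\setminus X|\ge\mu_X/2\}.$$

The blocks in $\mathcal B_X$ are those that make progress beyond $X$.

**Algorithm 2 (block weights).** Start with $u\equiv1$, and let $\nu_0$ be uniform. On request $g_t$:

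1. *Penalize.* Replace $u$ by $\operatorname{cl}(u\,e^{-g_t/b})$.
2. *Diversify.* While some $X$ has $u(\mathcal B_X)<\pi_XU/8$, double $u$ on $\mathcal B_X$ and take the closure.
3. Output the distribution $\nu_t$ proportional to $v(Q)=u(Q)-\alpha\max_{|Q\setminus Q'|=1}u(Q')$.

The last step removes the weight supplied by the floor. This keeps the bound independent of the number of requests.

**Lemma 5** *The loop terminates, and $\nu_t(\mathcal B_X)\ge\pi_X/16$ for all $t$ and $X$. For every sequence $H_t$,*

$$\sum_t\|\nu_t-\nu_{t-1}\|_1\le8\Gamma\quad\text{and}\quad\sum_t\mathbb E_{\nu_t}g_t\le8b\Gamma,\qquad\text{where }\ \Gamma=b\ln N+\frac Pb+\frac{bM}m\ln\frac1\alpha .$$

To obtain holes, keep independent blocks $Q^1_t,Q^2_t,\dots$ of law $\nu_t$. Update each by a maximal coupling of $\nu_{t-1}$ and $\nu_t$. List their slots block by block, in a fixed order within each block, and let $E_t$ be the first $m$ distinct slots.

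**Lemma 6** *This hole algorithm has expected cost*

$$O(\log 2m)\left[\frac mbP+b\,(M+m)\log N\right].$$

Take $m=\lceil C^{2/3}/\ln C\rceil$ and $b=\lceil C^{1/3}/\ln C\rceil$. Lemmas 4 and 6 then give expected cost $O(C^{1/3}\log C)\,\mathrm{OPT}+O(C)$. The filter alone, with $m=s$, has ratio $O(\rho)$. This proves the first and last upper bounds of Theorem 1.

### 3.3 The Sum Heuristic

Algorithm 2 keeps exponentially many weights. The sum heuristic of [1] suggests a cheap alternative: score each slot by $c_t(d)=g_t(\{d\})$ and treat the scores as additive. Additive costs can be handled by shifted multiplicative updates [16] and priority sampling [17]. The next lemma is a form of finely competitive paging [18]. We include a proof of the version we need.

**Lemma 7** *Let $0\le s<m$ and $L=\ln(1+N/(s+1))$. For nonnegative additive costs $c_t$, there is an algorithm with $m-s$ holes and expected cost $O\big(\sum_tc_t(H_t)+L(M+m)\big)$ for every sequence $H_t$. It uses polynomially many real operations per request.*

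We have $g_t(E)\le c_t(E)$ and $c_t(H_t)\le m\,g_t(H_t)$. Taking $m=\lceil\sqrt C\rceil$ and ignoring any spare capacity gives ratio $O(\sqrt C)$.

If the penalties depend on at most $r$ pages, then $c_t(H_t)\le r\,g_t(H_t)$. Taking $m=C+1$ gives ratio $O(r+\log\rho)$. Together with the filter, this proves the remaining upper bounds.

## 4 Hardness

The main lower bound uses exponentially many candidates for the benchmark's uncached set. Each request makes a random subfamily of them cheap. Every fixed set of pages is likely to be expensive for the next request, yet in hindsight one candidate stays cheap for many requests in a row. The requests are independent and identically distributed, so the bound holds even for stationary traffic of known distribution.

**Lemma 8** *Every randomized algorithm has ratio $\Omega(\min\{\rho,(C/\log\log C)^{1/3}\})$.*

To make the penalties submodular we use the matroids of Balcan and Harvey [19], which were designed to prove lower bounds for learning. Here we must control the rank of every set an algorithm might choose, and not only the ranks of the candidates.

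**Lemma 9** *For $s=0$, monotone submodular penalties force ratio $\Omega(C^{1/4})$.*

The bound for efficient algorithms adapts the pair of hard functions of Svitkina and Fleischer [20].

**Lemma 10** *Every efficient algorithm has ratio $\Omega(\min\{\rho,\sqrt{C/\log C}\})$, even for submodular penalties.*

Finally we treat hit-and-miss queries. The deterministic bound and the logarithmic term are classical [4, 13].

**Lemma 11** *Hit-and-miss queries force deterministic ratio $\Omega(\rho)$. With at most $r$ results per query, $s=\lfloor\delta C\rfloor$ and $C\ge C_0(r,\delta)$, they force randomized ratio $\Omega(\min\{r,1/\delta\}+\log(1/\delta))$.*

These four lemmas complete Theorems 1–3.

## 5 Extensions

### 5.1 More Tiers

With $k$ tiers, let $S^j$ be the set of pages in the first $j$ tiers, and let $C_j$ be its capacity. Promoting a page into $S^j$ costs $w_j$, where $0<w_1\le\dots\le w_{k-1}$. A request costs $\sum_jp_jf(D\setminus S^j)$ with $0\le p_j\le w_j$.

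**Lemma 12** *Given $R$-competitive two-tier algorithms for each capacity $C_j$, there is a $(k-1)R$-competitive algorithm for $k$ tiers.*

The three exponents of Theorem 1 therefore hold for every fixed number of tiers.

### 5.2 Larger Classes of Penalties

The restriction $f(\{d\})\le1$ can be dropped if running time is of no concern. Split $f$ into $T$ copies of $f/T$, simulate the algorithm on them, and serve $f$ from the cheapest tier visited. Splitting does not increase OPT, and the actual cost is at most the simulated one.

Every monotone subadditive $f$ with $f(\emptyset)=0$ is within a factor $O(\log n)$ of a maximum of additive functions [21]. Such penalties therefore admit ratio $O(C^{1/3}\log C\log n)$.

## 6 Discussion

Complements change the online theory of caching. With short queries, or with a constant fraction of spare capacity, simple algorithms have small ratios. With general penalties and an exact capacity, the optimal exponent is $1/3$, and no efficient algorithm attains it.

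We have not determined the exponent for two subclasses at $s=0$. For submodular penalties it lies between $1/4$ and $1/3$. For hit-and-miss queries of unbounded length, the ratio lies between $\Omega(\log C)$ and $O(C^{1/3}\log C)$.

## A Proofs

**Proof of Lemma 4.** Let $S_t^*$ be an optimal sequence. By postponing evictions we may assume $|S_t^*|=C$, so its loads and evictions are equal in number.

An *absence* of a page $d$ is a maximal run of steps with $d\notin A_{t-1}$ that contains no admission of $d$ before its last step. An absence ending in an admission accumulates a charge in $[1,2)$. An unfinished one accumulates less than 1.

Call an admission of $d$ at step $t$ *wrong* if $d\notin S_t^*$. For a wrong admission there are two possibilities:

- The benchmark evicted $d$ during the absence.
- The benchmark never held $d$ during the absence. Then the whole charge is counted in $\sum_ta^t(D\setminus S_t^*)$, which by (2) is at most the benchmark's total penalty.

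Hence there are at most OPT wrong admissions.

(i) Any $N+1$ consecutive admissions concern distinct pages. If they span steps $t_1$ to $t_2$, the number that are not wrong is at most $C$ plus the benchmark's loads in $(t_1,t_2]$. Each such group thus accounts for at least $m+1$ wrong admissions or benchmark loads. The total number $Y$ of admissions therefore satisfies

$$Y\le\frac{2(N+1)}{m+1}\,\mathrm{OPT}+N.$$

Finished absences carry charge at most $2Y$. Unfinished absences during which the benchmark never held the page carry at most OPT. There are at most $C+\mathrm{OPT}$ other unfinished absences. Therefore

$$\sum_tf_t(D\setminus A_{t-1})\le2Y+2\,\mathrm{OPT}+C.$$

Replacing $A_{t-1}$ by $A_t$ adds at most $Y$, and the loads cost at most $Y$.

(ii) Let $F_t$ be the set of slots whose pages are outside $S_t^*$. Then $|F_t|\ge m=|F_0|$. A slot enters $F_t$ only through a benchmark eviction or a wrong admission. So there are at most $2\,\mathrm{OPT}$ entries, and no more exits than entries. Keep an $m$-set $H_t\subseteq F_t$, replacing a slot only when it exits. Then $M\le2\,\mathrm{OPT}$, and $P\le\mathrm{OPT}$ by monotonicity.

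(iii) After the initial setup, a page is loaded only if it is admitted or its slot ceases to be a hole. By subadditivity, the penalty is at most $f_t(D\setminus A_t)+g_t(E_t)$. ■

**Proof of Lemma 5.** The quantity $|Q\setminus Q'|$ is the distance in a graph on blocks of degree at most $N^2$. Hence

$$\sum_{Q'\ne Q}\alpha^{|Q\setminus Q'|}\le\varepsilon:=\frac1{128N}.$$

For closed weights we have $0\le v\le u$ and $\|u-v\|_1\le\varepsilon U$. For two closed weight vectors, $\|v-v'\|_1\le2\|u-u'\|_1$.

A penalization can only lower weights, and a doubling can only raise them. For either update $u\to u'$, put $\Delta=|\ln(U'/U)|$, and let $\nu,\nu'$ be the normalizations of $v,v'$. Then

$$\|\nu-\nu'\|_1\le\frac{2\|v-v'\|_1}{\max(\|v\|_1,\|v'\|_1)}\le\frac{8|U-U'|}{\max(U,U')}\le8\Delta. \tag{4}$$

For an $m$-set $H$, let $\mathbb E_H$ denote the average over a uniformly random block $Q\subseteq H$. We use the potential

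$$\Phi=\ln U-\mathbb E_H\ln u(Q)\ge0.$$

Initially $\Phi\le b\ln N$. At step $t$ we first move $H$ to $H_t$ and then run the algorithm.

*Moving $H$.* When one slot of $H$ is replaced, make the same replacement in $Q$. This changes $Q$ with probability $b/m$. Since $u$ is closed, $\ln u(Q)$ then changes by at most $\ln(1/\alpha)$. So $\Phi$ rises by at most $(b/m)\ln(1/\alpha)$.

*Penalizing.* We have $u'\ge ue^{-g_t/b}$, and $g_t(Q)\le g_t(H)$ for $Q\subseteq H$. Thus

$$\Phi'-\Phi\le-\Delta+g_t(H)/b.$$

If $v'(Q)>0$, the maximum defining $u'(Q)$ is attained at $Q$ itself. Otherwise a neighbor of $Q$ on a shortest path to a maximizer would have weight at least $u'(Q)/\alpha$. Hence $g_t=b\ln(u/u')$ on the support of $\nu'$. Using $u\ge u'$, $\nu'\le2u'/U'$ and Jensen's inequality,

$$\mathbb E_{\nu'}g_t\le2b\sum_Q\frac{u'(Q)}{U'}\ln\frac{u(Q)}{u'(Q)}\le2b\Delta. \tag{5}$$

*Doubling.* Choose $m-|X|$ slots of $H\setminus X$. The number of them in a random block of $H$ is hypergeometric, with mean $\mu_X$ and variance at most $\mu_X$. By the Paley–Zygmund inequality, the block lies in $\mathcal B_X$ with probability at least $\pi_X$. So $\mathbb E_H\ln u$ rises by at least $\pi_X\ln2$.

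Since $u$ was closed, only the doubled blocks can raise other weights. This gives

$$U'-U\le(1+2\varepsilon)\,u(\mathcal B_X)\le\pi_XU/4.$$

Therefore $\Delta\le\pi_X/4$ and $\Phi'-\Phi\le-\pi_X/4\le-\Delta$.

*Conclusion.* Since $\pi_X\ge1/(8N)$ and $\Phi\ge0$, the loop terminates. At that point

$$\nu_t(\mathcal B_X)\ge\pi_X/8-\varepsilon\ge\pi_X/16.$$

The same bound holds for $\nu_0$, which is the law of a random block of a random $m$-set.

Summing the changes in $\Phi$ gives $\sum\Delta\le\Gamma$, so (4) yields the movement bound. For the penalty bound, start from (5). Since $0\le g_t(Q)\le b$, each subsequent doubling changes the expected penalty by at most $8b\Delta$, again by (4). ■

**Proof of Lemma 6.** Fix $t$, and let $I_t$ be the number of blocks needed to collect $m$ distinct slots.

Suppose that the blocks so far cover $X$, and that $j=m-|X|>0$ slots are still missing. With probability at least $\pi_X/16$, the next block lowers this deficit by at least $\max(1,\mu_X/2)\le j$. The expected decrease is therefore at least

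$$\max\Big(1,\frac{\mu_X}2\Big)\frac{\mu_X}{64(1+\mu_X)}\ge\frac{\mu_X}{192}=\frac{b}{192m}\,j.$$

It follows that $\Pr[I_t>i]\le me^{-ib/(192m)}$, and so $\mathbb EI_t=O((m/b)\log2m)$. On the null event $I_t=\infty$, take any $m$ holes.

The event $I_t\ge i$ depends only on the blocks before the $i$-th. By monotonicity and subadditivity,

$$\mathbb E\,g_t(E_t)\le\mathbb E\sum_{i\le I_t}g_t(Q^i_t)=\mathbb EI_t\cdot\mathbb E_{\nu_t}g_t.$$

To bound the movement, update the blocks in the order $i=1,2,\dots$. Deleting or inserting one entry of a list replaces at most one of its first $m$ distinct entries. So updating block $i$ replaces at most $2b$ holes. It replaces none unless $I_t\ge i$ and $Q^i_t\ne Q^i_{t-1}$. These two events are independent, and the second has probability $\frac12\|\nu_t-\nu_{t-1}\|_1$. Thus

$$\mathbb E|E_t\setminus E_{t-1}|\le b\,\mathbb EI_t\,\|\nu_t-\nu_{t-1}\|_1.$$

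By Lemma 5 the total expected cost is $O(m\log2m)\,\Gamma$, which is the stated bound. ■

**Proof of Lemma 7.** Put $h=m-s$ and $\gamma=(s+1)/N$. We maintain $x\in[0,1]^N$ with $\sum_dx_d=h$, and write $u_d=x_d+\gamma$.

*Fractional solution.* Given costs $c$, let $u'_d$ be $u_de^{\lambda-c_d}$ clipped to $[\gamma,1+\gamma]$. Here $\lambda\ge0$ is the least value for which $\sum_dx'_d=h$.

We can write $\ln(u'_d/u_d)=\beta_d-\hat c_d$ with $0\le\beta_d\le\lambda$ and $0\le\hat c_d\le c_d$, where:

- $\beta_d<\lambda$ only if the upper clip is strictly active, so that $x'_d=1$;
- $\hat c_d<c_d$ only if the lower clip is strictly active, so that $x'_d=0$.

By minimality of $\lambda$, the first case occurs for at most $h-1$ slots.

Let $Z=\sum_{d\in H_t}\beta_d$. Then $Z\ge\lambda(s+1)\ge\gamma\sum_d\beta_d$. Also

$$\sum_dx'_d\beta_d=\lambda h-\sum_d(\lambda-\beta_d)\le Z.$$

The movement therefore satisfies

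$$\tfrac12\|x'-x\|_1=\sum_d(u'_d-u_d)^+\le\sum_du'_d\beta_d\le2Z.$$

Since $u$ and $u'$ have the same sum, $\sum_du'_d\ln(u'_d/u_d)\ge0$. Hence

$$\langle c,x'\rangle=\sum_dx'_d\Big(\beta_d-\ln\frac{u'_d}{u_d}\Big)\le Z+\gamma\sum_d\ln\frac{u'_d}{u_d}.$$

Each $\ln u_d$ ranges over an interval of length $L$. The last term therefore sums over time to at most $\gamma NL\le mL$. Telescoping over each stay of a slot in $H_t$ gives $\sum Z\le\sum_tc_t(H_t)+L(M+m)$. So the fractional solution meets the stated bound.

*Rounding.* Draw independent uniform variables $\xi_d\in(0,1)$ once. The holes are the $h$ slots with smallest $\xi_d/x_d$. This rule is defined whenever $\sum_dx_d\ge h$. Let $\tau_d$ be the $h$-th smallest value among the other slots. Almost surely, $d$ is a hole exactly when $\xi_d<x_d\tau_d$.

Suppose $x_d\le1/2$ and $y\ge4$, and let $j$ other slots have $x_e\ge1/y$. If $j\ge h$, then $\tau_d\le y$. Otherwise, the number of the remaining slots with $\xi_e/x_e\le y$ has mean at least $y(h-j)/2$. A Chernoff bound gives $\Pr[\tau_d>y]\le e^{-y/16}$, so $\mathbb E\tau_d=O(1)$. Consequently $d$ is a hole with probability $O(x_d)$. For $x_d>1/2$ this is trivial.

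Raising $x_d$ by $\eta$ replaces at most one hole. It does so with probability at most $\eta\,\mathbb E[\tau_d\mathbf 1(x_d\tau_d\le1)]=O(\eta)$. Move from $x$ to $x'$ one coordinate at a time, making all increases first so that the sum stays at least $h$. The expected movement is then $O(\|x-x'\|_1)$. ■

The randomized lower bounds use Yao's principle in the following form. We describe a random *phase* of requests. Suppose that, from any starting state, every deterministic online algorithm pays at least $\xi$ in expectation and some offline solution pays at most $\zeta$ in expectation. Independent repetition of the phase then shows that the ratio is at least $\xi/\zeta$.

In each proof $n=C+m$, so the benchmark leaves $m$ pages uncached and the algorithm at least $m-s$. We may assume that the claimed bound exceeds a large constant.

**Proof of Lemma 8.** For a small absolute constant $c$, set

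$$B=\big\lfloor c\min\{\rho,(C/\ln\ln C)^{1/3}\}\big\rfloor,\qquad b=\Big\lfloor\frac C{8B^2}\Big\rfloor,\qquad m=bB.$$

Let $p=1/(16\ln n)$ and $K=\lceil Bp^{-B}\rceil$. The choice of $B$ ensures $m\ge2s$ and $K\le e^{b/4}$.

*The candidates.* Take $m$ disjoint groups of $8B$ pages, which is possible since $8Bm\le C$. Draw $K$ independent candidates, each containing one uniformly random page from every group.

Fix a set $E$ of $\lceil m/2\rceil$ pages. Call a candidate $H$ *heavy* for $E$ if $|H\cap E|>b$. Let $W(E)$ be the sum of $|H\cap E|$ over the heavy candidates.

The variable $Y=|H\cap E|$ is a sum of independent indicators, with mean at most $m/(8B)=b/8$. Thus $\mathbb Ee^Y\le e^{b/4}$, and

$$\mathbb E\exp\big(\tfrac12Y\mathbf 1[Y>b]\big)\le1+\mathbb Ee^{Y-b/2}\le1+e^{-b/4}.$$

Multiplying over the candidates gives $\mathbb Ee^{W(E)/2}\le e$, so $\Pr[W(E)>4m\ln n]\le en^{-2m}$. There are at most $n^m$ sets $E$. We can therefore fix the candidates so that $W(E)\le4m\ln n$ for all of them.

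*The requests.* For each request, declare each candidate *live* independently with probability $p$, and set

$$f(E)=\max\{|E\cap X|:X\subseteq D,\ |X\cap H|\le b\text{ for every live }H\}.$$

This satisfies (2). A phase consists of $B$ independent requests.

Before a request, choose a set $E$ of $\lceil m/2\rceil$ pages that the algorithm has not cached. Removing from $E$ all pages of live heavy candidates leaves an admissible $X$. Hence

$$\mathbb Ef(E)\ge m/2-pW(E)\ge m/4.$$

By (3), the phase costs the algorithm at least $Bm/4$ in expectation.

Except with probability $(1-p^B)^K\le e^{-B}$, some candidate is live throughout the phase. The benchmark makes it the uncached set at cost at most $m$, and then pays at most $b$ per request. If there is no such candidate, it stays put and pays at most $m$ per request. Its expected cost is at most $m+Bb+e^{-B}Bm\le3m$. The ratio is at least $B/12$. ■

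**Proof of Lemma 9.** Let $B=\lfloor(C/200)^{1/4}\rfloor$ and $m=B^2$. Draw $16^B$ candidates as before, now from $m$ groups of $200B^2$ pages. For a set $J$ of candidates, let $H(J)$ be their union.

Suppose $|J|=j\le2B$. Each of the $jm$ draws repeats an earlier page with conditional probability at most $1/(100B)$. So $jB$ or more repetitions occur with probability at most

$$\binom{jm}{jB}(100B)^{-jB}\le(e/100)^{jB}.$$

Since $\sum_{j\ge1}(16e/100)^{jB}<1$, we can fix the candidates so that

$$|H(J)|\ge(m-B)|J|\qquad\text{whenever }|J|\le2B. \tag{6}$$

For each request, make each candidate live independently with probability $1/8$. Define

$$G(E,J)=|E\cup H(J)|-(m-2B)|J|,\qquad f(E)=\min\Big\{m,\ \min_{J\text{ live},\,|J|\le B}G(E,J)\Big\}.$$

By (6),

$$G(E,J)\ge|E\setminus H(J)|+B|J|\qquad\text{whenever }|J|\le2B. \tag{7}$$

The function $f$ is monotone, with $0\le f(E)\le|E|$, and $f(H)\le2B$ for live $H$.

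*Submodularity.* Consider sets $E$ and $E'$. If either has value $m$, the submodular inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain their values. The function $G$ is submodular in the pair $(E,J)$, so

$$f(E)+f(E')\ge G(E\cup E',J\cup J')+G(E\cap E',J\cap J').$$

The second term is at least $f(E\cap E')$. The first is at least $f(E\cup E')$: this holds by definition if $|J\cup J'|\le B$, and otherwise the term exceeds $m$ by (7).

*Costs.* Let $E$ be a set of $m$ pages uncached before a request. Call $H$ heavy if $|H\cap E|>2B$. By (6), any $j\le2B$ candidates have intersections with $E$ of total size at most $m+jB$. So fewer than $B$ candidates are heavy, and their intersections have total size at most $2m$.

Let $W$ be the part of this total that comes from live candidates, so that $\mathbb EW\le m/4$. For live $J$,

$$|E\setminus H(J)|+2B|J|\ge m-W.$$

By (7), $f(E)\ge(m-W)/2$. A phase of $B$ requests thus costs the algorithm at least $3Bm/8$ in expectation.

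Except with probability at most $e^{-B}$, some candidate stays live throughout the phase. The benchmark pays at most $m+2B^2+e^{-B}Bm\le4m$ in expectation. The ratio is at least $3B/32$. ■

**Proof of Lemma 10.** Suppose the algorithm makes at most $n^\kappa$ calls per request. For a large constant $c=c(\kappa)\ge6$, set

$$m=\max\{2s,\lceil\sqrt{C\ln C}\rceil\},\qquad b=\lceil cm^2/C\rceil,\qquad B=\lfloor m/b\rfloor.$$

A phase draws a uniformly random $m$-set $H$ and repeats the matroid rank function

$$f_H(E)=\min\{|E|,\ |E\setminus H|+b,\ m\}$$

for $B$ requests. The benchmark pays at most $m+Bb\le2m$.

On $E$, the oracle returns the marginal values of the pages of $E$ in a fixed order, and zero elsewhere. This satisfies (2), and it is determined by at most $n$ values of $f_H$.

Let $f_0(E)=\min\{|E|,m\}$. Given $E$, fix a subset $E'$ of size $f_0(E)$. If $f_H(E)\ne f_0(E)$, then $|E'\cap H|>b$. This event has probability at most

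$$\binom mb(m/n)^b\le(e/c)^b\le2^{-c\ln C}.$$

Run the algorithm with $f_0$ in place of $f_H$. Its calls and penalties involve at most $B(n^{\kappa+1}+1)$ sets, all independent of $H$. With probability at least $1/2$, the two functions agree on all these sets. The true run is then identical, and it pays at least $m-s\ge m/2$ per request. The ratio is at least $B/8=\Omega(C/m)$. ■

**Proof of Lemma 11.** All queries have weight one.

*Deterministic algorithms.* Take $m=s+1$, and always request a single uncached page. The algorithm pays at least 1 per request. The benchmark can hold all the pages of the next $C$ requests after at most $s+1$ loads.

*The term $\min\{r,1/\delta\}$.* Let $q=2^a$ be the largest power of two not exceeding $\min\{r,1/(4\delta)\}$. Identify $2^\ell$ of the pages with $\mathbb F_2^\ell$, where $C/2<2^\ell\le C$. Set $m=2^\ell/q\ge2s$. For large $C$ we have $\ell-a\ge qa$.

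A *round* draws a uniformly random subspace of dimension $a$. It requests each coset of this subspace once, and each page outside $\mathbb F_2^\ell$ on its own. These queries partition $D$. Two given pages share a query with probability at most $(q-1)/(2^\ell-1)\le1/m$.

Take $h=\lceil m/2\rceil$ pages that are uncached when the round begins. Every query meeting them costs the algorithm a miss or a load. The expected number of such queries is at least $h-\binom h2/m\ge3m/8$.

A phase has $q$ rounds. Their subspaces lie in a common subspace of size $m$, which the benchmark leaves uncached. It pays at most $m+q\cdot m/q=2m$. The ratio is at least $3q/16$.

*The term $\log(1/\delta)$.* Take $m=2s$. A round requests each page on its own, independently with probability $1/2$. It costs the algorithm at least $m/4$ in expectation.

A phase has $B=\lfloor\log_2(n/2m)\rfloor$ rounds. Except with probability at most $e^{-m/4}$, at least $m$ pages are never requested in it. For large $C$, the benchmark pays at most $m+Bme^{-m/4}\le2m$ in expectation. The ratio is at least $B/8$. ■

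**Proof of Lemma 12.** For each $j$, run a two-tier algorithm with capacity $C_j$, load cost $w_1+\dots+w_j$ and penalties $(p_1+\dots+p_j)f_t$. After division by the load cost, these penalties satisfy (2). Let $T^j$ be its fast tier, and put $S^j=\bigcap_{i\ge j}T^i$.

These sets are nested and respect the capacities. A page enters $S^j$ only when it enters some $T^i$ with $i\ge j$. Together with subadditivity, this shows that the total cost is at most the sum of the $k-1$ simulated costs.

In simulation $j$, compare with the first $j$ tiers of the optimal $k$-tier solution. By nestedness and monotonicity, the penalty of this comparator is at most the total penalty of that solution. Its load cost is at most $k-1$ times what that solution pays at boundary $j$. Summing over $j$, the comparators cost at most $(k-1)\mathrm{OPT}$. ■
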